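# A Short Proof of the Bounded-Level-Set Theorem for the Fischer-Burmeister Reformulation on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**—Andreani and Martínez showed that, on a compact box, the level sets of the Facchinei-Fischer-Kanzow merit function are bounded below a critical value. Their theorem is derived here in a few lines from one algebraic identity, without sequences or limits. The proof needs only continuity of the operator and gives explicit bounds. The application to the nonlinear complementarity problem is revisited, with two of its hypotheses corrected.

**Keywords**—Complementarity, Fischer-Burmeister function, Level sets, Reformulation.

## 1. MAIN RESULTS

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le r\}$ be a compact box. A point $x\in\Omega$ solves the Box-Constrained Variational Inequality Problem (BVIP) if

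$$\langle F(x),z-x\rangle\ge 0,\qquad\text{for all } z\in\Omega. \tag{1}$$

Replacing $\Omega$ by the nonnegative orthant gives the Nonlinear Complementarity Problem (NCP).

The approach of Facchinei, Fischer and Kanzow [1] is to minimize, without constraints,

$$f(x,u,v)=\|F(x)-u+v\|^2+\sum_{i=1}^n\varphi(u_i,x_i-\ell_i)^2+\sum_{i=1}^n\varphi(v_i,r_i-x_i)^2. \tag{2}$$

Here the norm is Euclidean and

$$\varphi(a,b)=\sqrt{a^2+b^2}-a-b$$

is the Fischer-Burmeister function, which vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. The zeros of $f$ are therefore the solutions of the BVIP together with their multipliers.

A descent method applied to $f$ has limit points once it enters a bounded level set. Andreani and Martínez [2, Theorem 1] found the range of levels for which boundedness is guaranteed. They bound $x$ and $u-v$, and then argue by contradiction. Along an unbounded sequence, two multipliers must diverge together. A subsequence is extracted, the limits of two terms of (2) are computed, and the resulting quadratic is minimized. This is the only direct proof of the theorem that we know. Related boundedness results concern other reformulations [3] and the Karush-Kuhn-Tucker systems of general variational inequalities [4].

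We keep the bounds on $x$ and $u-v$ from [2] and replace the rest of the argument by one inequality. It comes from the following fact: for all $a,b\in\mathbb R$, the number $p=\varphi(a,b)$ satisfies

$$a+p\ge0,\qquad b+p\ge0,\qquad 2(a+p)(b+p)=p^2. \tag{3}$$

Indeed, $a+b+p=\sqrt{a^2+b^2}\ge\max\{a,b\}$ gives the two inequalities. Squaring gives $2ab+2p(a+b)+p^2=0$, which is the equality.

For positive $a,b$, the equality in (3) is a classical relation between the sides of a right triangle. Shifting a pair by its residual, so as to obtain nonnegative numbers with a known product, is a device from noninterior path-following methods; see Kanzow [5] and, especially, Hotta and Yoshise [6]. Bounding multipliers by means of such products is standard in interior-point theory. Our contribution is to observe that these devices prove the theorem of [2] directly, up to its exact threshold.

**THEOREM 1.** *Let $F$ be continuous, and suppose that $-\infty<\ell_i<r_i<\infty$ and $0\le\alpha<(r_i-\ell_i)/\sqrt2$ for all $i=1,\dots,n$. Then*

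$$S=\{(x,u,v)\in\mathbb R^{3n}\mid f(x,u,v)\le\alpha^2\}$$

*is bounded. More precisely, let $\delta_i=r_i-\ell_i-\sqrt2\,\alpha>0$, and let $M$ be the maximum of $\|F\|$ on the box $\prod_i[\ell_i-\alpha,r_i+\alpha]$. Then every point of $S$ satisfies, for all $i$,*

$$\ell_i-\alpha\le x_i\le r_i+\alpha,\qquad -\alpha\le u_i,\,v_i\le M+2\alpha+\frac{\alpha^2}{2\delta_i}. \tag{4}$$

**PROOF.** Take $(x,u,v)\in S$ and any index $i$. Put $p=\varphi(u_i,x_i-\ell_i)$ and $q=\varphi(v_i,r_i-x_i)$, so that $p^2+q^2\le\alpha^2$. By (3), the numbers

$$U=u_i+p,\qquad A=x_i-\ell_i+p,\qquad V=v_i+q,\qquad B=r_i-x_i+q$$

are nonnegative. Since $|p|,|q|\le\alpha$, this gives all the inequalities in (4) except the last one.

From $|p+q|\le\sqrt{2(p^2+q^2)}\le\sqrt2\,\alpha$ we get $A+B=r_i-\ell_i+p+q\ge\delta_i$. Hence, by (3),

$$2\delta_i\min\{U,V\}\le 2UA+2VB=p^2+q^2\le\alpha^2. \tag{5}$$

Thus $\min\{u_i,v_i\}\le\alpha+\alpha^2/(2\delta_i)$. The first term of (2) gives $|u_i-v_i|\le M+\alpha$. Adding these two bounds yields the last inequality in (4). ∎

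The condition $\alpha\ge0$ is implicit in [2]. The assumption $F\in C^1$ made there is not needed, since $F$ enters only through $M$.

### Counterexample

Let $\beta=\min_i(r_i-\ell_i)/\sqrt2$. A one-dimensional example in [2] shows that Theorem 1 can fail for $\alpha=\beta$. In fact, it fails at this value for every continuous $F$ and every box with $\ell_i<r_i$ for all $i$.

Choose an index $j$ attaining the minimum, and put $h=(r_j-\ell_j)/2$. The Hartman-Stampacchia theorem [7] states that (1) has a solution whenever $F$ is continuous and $\Omega$ is replaced by a nonempty compact convex set. Let $x$ be such a solution for the set $\{z\in\Omega\mid z_j=\ell_j+h\}$. For $i\ne j$, it follows that $x_i=\ell_i$ if $F_i(x)>0$, and $x_i=r_i$ if $F_i(x)<0$. For $t\ge0$, define

$$u=\max\{F(x),0\}+te_j,\qquad v=\max\{-F(x),0\}+te_j,$$

where the maxima are componentwise and $e_j$ is the $j$th unit vector. The first term of (2) vanishes, and so do the summands with $i\neq j$. Since $-h<\varphi(a,h)\le0$ for $a\ge0$,

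$$f(x,u,v)=\varphi(u_j,h)^2+\varphi(v_j,h)^2<2h^2=\beta^2 .$$

As $t$ is arbitrary, the level set $\{f\le\beta^2\}$ is unbounded.

## 2. APPLICATION TO THE NCP

As in [2], truncate the orthant to $\Omega_L=[0,L]^n$, with $L>0$, and let $f$ be the function (2) for this box. Then $f(0,0,0)=\|F(0)\|^2$. By Theorem 1 and the counterexample, the level set $\{f\le f(0,0,0)\}$ is bounded if and only if

$$L>\sqrt2\,\|F(0)\|. \tag{6}$$

This should replace the condition $L>\|F(0)\|^2/2$ printed in [2], which is not sufficient when, for instance, $L=\|F(0)\|=1$.

It remains to pass from stationary points of $f$ to solutions of the NCP. For this we use a result of [1]: if $F\in C^1$, $(x,u,v)$ is a stationary point of $f$, and $F'(x)$ is a $P_0$-matrix, then $f(x,u,v)=0$. Recall that $N$ is a $P_0$-matrix if each $d\ne0$ has an index $i$ with $d_i\ne0$ and $d_i(Nd)_i\ge0$.

The next statement is Theorem 2 of [2], with the bound $\bar x_i\le L$ made strict. The remark below shows that the original statement fails without this change. The argument follows [2], whose first step goes back to Moré and Rheinboldt [8].

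**THEOREM 2.** *Let $F\in C^1$, and suppose that the NCP has a solution $\bar x$ with $\bar x_i<L$ for all $i$. Suppose also that, for all $x,y\in\mathbb R^n$, the $n$ products*

$$(F_i(x)-F_i(y))(x_i-y_i),\qquad i=1,\dots,n, \tag{7}$$

*all vanish whenever they are all nonpositive. If $(x^*,u^*,v^*)$ is a stationary point of $f$, then $x^*$ solves the NCP.*

**PROOF.** If $F'(x^*)$ were not a $P_0$-matrix, some $d\ne0$ would satisfy $d_i(F'(x^*)d)_i<0$ whenever $d_i\ne0$. For small $t>0$, the pair $x^*+td$, $x^*$ would then violate the hypothesis on (7). So, by [1], $x^*$ solves the BVIP on $\Omega_L$.

Varying one coordinate at a time in the inequalities that define $x^*$ and $\bar x$, we obtain

$$F_i(x^*)(x_i^*-\bar x_i)\le0,\qquad F_i(\bar x)(\bar x_i-x_i^*)\le0,\qquad i=1,\dots,n.$$

The sum of the two left-hand sides is the product (7) for the pair $x^*,\bar x$. By hypothesis it is zero, so both terms are zero. Now $F_i(x^*)<0$ would force $x_i^*=L>\bar x_i$, making the first term negative. Hence $F(x^*)\ge0$. Since $F_i(x^*)>0$ forces $x_i^*=0$, the point $x^*$ solves the NCP. ∎

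**REMARK.** It is not enough to assume $\bar x\in\Omega_L$. Take $n=2$ and $F(x)=(L-x_2,\;x_1-L)$. The two products (7) have sum zero, so the hypothesis on them holds, and $(L,L)\in\Omega_L$ solves the NCP. The function $f$ vanishes, and is therefore stationary, at

$$x^*=(0,L),\qquad u^*=(0,0),\qquad v^*=(0,L).$$

However, $F_2(x^*)=-L<0$, so $x^*$ does not solve the NCP.

## CONCLUSIONS

After a shift by the Fischer-Burmeister residuals, multipliers and slacks become nonnegative, and their products are controlled by $f$. Below the critical level, the two shifted slacks of each coordinate have a sum bounded away from zero. This bounds one multiplier of each pair, and the first term of $f$ bounds the other. For the NCP, under (6) and the hypotheses of Theorem 2, a descent method started at the origin has bounded iterates, and each of its stationary limit points provides a solution.
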